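# More Clicks Can Hurt Res-embedding: The Rank of the Pruned Interest Graph and Its Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Res-embedding writes the embedding table of a click-through rate (CTR) model as a central part, computed on a pruned co-occurrence graph, plus a penalized residual. We ask how many parameters the central part leaves free, and how this number changes as data accumulate. For average and GCN fusion, it is the embedding dimension times the rank of the graph. We work in the interest delay model with $H$ items of Zipf exponent $a$, and obtain two results. (i) We determine the exponent of the smallest rank that any tie-breaking rule can achieve. It oscillates with the sample size $N$. (ii) We show that this rank divided by $N$ is, up to logarithms, the best generalization gap and excess test loss under resampled labels. For $0<a<1/\sqrt2$ the error therefore rises by a power of $H$ on exactly $\lceil 1/a\rceil-1$ ranges of $N$, although $N\gg H$. No penalty strength or fusion function removes these rises. Discarding the co-occurrence counts before pruning does.

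## 1 Introduction

Deep CTR models map items to vectors and pass the vectors to a multi-layer perceptron (MLP). The embedding table holds most of the parameters, and it overfits easily. Zhou et al. [1] address this with res-embedding,
$$E=WC_b+R .$$
Here $W$ comes from an interest graph, in which each item keeps the $K$ items that co-occur with it most often. The residual $R$ is penalized, and the basis $C_b$ is not.

For a fixed $W$, the penalty is thus the squared distance from $E$ to the tables $WC_b$. It vanishes on a space of dimension $d\cdot\operatorname{rank}W$, where $d$ is the embedding dimension. This rank is not examined in [1]. On the disjoint cliques of their Proposition 1, $W$ is invertible and nothing is penalized. Any saving in free parameters must come from the way a sampled and pruned graph differs from those cliques.

This raises the question of the present paper. **What is the rank of the interest graph, and does it fall as more behavior is logged?**

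It falls and rises repeatedly. For equally popular items and $N=H^{2-u}$ samples, $0<u<1$, the best tie-breaking rule gives
$$\operatorname{rank}W=H^{\,1-\operatorname{dist}(1,\,u\mathbb Z)+o(1)} .$$
As a consequence, increasing $N$ from $H^{4/3}$ to $H^{3/2}$ multiplies the generalization gap by $H^{1/6+o(1)}$.

There are three contributions.

- We find the rank exponent for every Zipf exponent $0\le a<1$, with a lower bound that holds for all tie-breaking rules.
- We turn it into upper and lower bounds, matching up to logarithms, for a ReLU MLP trained jointly with its embeddings under cross-entropy.
- We give a one-line change to the graph construction that makes the exponent monotone and optimal among sparse co-occurrence graphs.

Section 2 reviews earlier work, Section 3 states the theorems, and Section 4 gives the modified construction. Section 5 evaluates the formulas and Section 6 concludes. Proofs are in the appendix.

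## 2 Related Work

**Deep CTR models.** The interest delay model, the graph and the three fusion functions are from [1]. Their generalization bound uses the robustness framework of Xu and Mannor [2]. It takes the envelope radius of the embeddings as given and decreases in $N$. It does not account for the dependence of the graph on $N$.

**Item graphs.** Catalog coverage [3] and hubs in nearest-neighbor graphs [4] are well-studied phenomena. The rank of sparse random graphs with independent edges is known very precisely [5]. Our graph is instead selected by comparing dependent counts. Two classical ideas underlie its analysis: the thresholds for multiple birthday coincidences [6], and domination in random graphs [7]. We know of no earlier determination of its rank.

**Generalization.** Liang, Rakhlin and Zhai [8] proved a risk upper bound for kernel interpolation with a similar zigzag shape. Multiple descent can also be produced by designing the features [9] or by zero patterns in an over-parameterized design [10], and peaks can occur in under-parameterized least squares [11]. Optimal ridge regularization restores monotonicity for isotropic regression, though not always [12]. The mechanism here is different: the algorithm builds its hypothesis class from the sample, and the dimension of that class oscillates. To pass from dimension to error we use standard tools, namely optimism [13], offset complexities [14] and sign-pattern counting [15].

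## 3 Theoretical Analysis

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $H,\ N,\ N_z$ | numbers of items, samples and interest domains |
| $M=Tp$ | history length: $p$ periods of $T$ steps |
| $\langle j\rangle$ | popularity index of item $j$ within its domain |
| $\pi_j$ | probability of item $j$ given its domain |
| $\Delta,\ K$ | window radius and number of kept neighbors, both at least 1 |
| $r$ | rank of $W$ |

We let $H\to\infty$ with $N=\lceil H^{2-u}\rceil$ for a fixed $u<1$. All other parameters, including the MLP architecture, are fixed. Constants $c,C$ and those in $\lesssim,\asymp$ may depend on them. "W.h.p." means with probability tending to one. We write $r=H^{x+o(1)}$ if, for each $\varepsilon>0$, w.h.p. $H^{x-\varepsilon}\le r\le H^{x+\varepsilon}$.

**Definition 1 (interest graph).** For $i\ne j$, let $Z_{ij}$ count the pairs of steps at distance at most $\Delta$ in a common history that show $i$ and $j$. Let $Z_{ii}=0$. Each row *keeps* its $K$ largest positive entries, or all of them if there are fewer.

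Algorithm 1 of [1] does not say how to break ties. We allow any *tie rule* that does not use the labels. The *priority rule* prefers smaller $\langle j\rangle$. The *random rule* chooses uniformly and independently in each row.

Average and GCN fusion give a matrix $W$ that is positive on the kept entries and zero elsewhere. We call these *linear* fusions. Attention fusion weights the kept entries of row $i$ by the softmax of $C_b(i,:)\cdot C_b(j,:)$.

**Definition 2 (training).** A ReLU MLP with biases receives the concatenated embeddings of the history and the target. Its output logit is clipped to $[-1,1]$. Training returns any parameters for which the mean cross-entropy plus $\lambda\|R\|_F^2$ is within $N^{-2}$ of its infimum. The value $\lambda=\infty$ means $R=0$, a variant also tested in [1].

The *test loss* is the expected cross-entropy on the training features with fresh labels. $\mathrm{Gap}$ is the test loss minus the training loss. $\mathrm{Exc}$ is the test loss minus that of the true click probabilities. Both are averaged over the training labels.

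### 3.2 User Behavior Modeling

We add a popularity law to the interest delay model.

**Assumption 1.** Each domain has $m=H/N_z$ items, with indices $1,\dots,m$, and
$$\pi_j\asymp H^{a-1}\langle j\rangle^{-a},\qquad 0\le a<1 .$$
Samples are i.i.d. The domains of the $p$ periods follow a fixed law under which every domain can occur. Given them, each period draws $T\ge2$ items from its domain, and all draws are independent. The target is drawn independently, with its domain following a fixed law of full support.

The next assumption is needed only for the generalization results.

**Assumption 2.** We have $K\ge2$ and $d\ge4$. Labels have true logit $g^*$ with $|g^*|\le1/2$, and one of the following holds.

- (A) $g^*$ is constant.
- (B) Each history stays in one domain, and $g^*$ depends only on that domain and the target's domain. The MLP has at least two hidden layers, with widths above a constant depending on $N_z$.

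### 3.3 Analysis of Rank and Generalization Error

For $a<u<1$, put $k=\lfloor1/u\rfloor$. For integers $1\le t\le k$, define
$$\alpha_t=\frac{t(u-a)}{1-ta},\qquad
\beta=\begin{cases}2-(k+1)u,&(k+1)a\le1,\\[1mm] \dfrac{2a-u}{(k+1)a^2},&(k+1)a>1,\end{cases}\qquad
\psi(u)=\max\{\alpha_k,\beta\}.$$

**Theorem 1.** Under Assumption 1, with linear fusion and $a<u<1$:

1. Every tie rule gives $r\ge H^{\psi(u)-o(1)}$.
2. The priority rule gives $r=H^{\psi(u)+o(1)}$.
3. The random rule gives $r=H^{1-o(1)}$.

If instead $a>0$ and $u<a$, then w.h.p. $r=O(1)$ under every tie rule.

**Theorem 2.** Under Assumptions 1 and 2, let $\rho=r$ for linear fusion with $\lambda=\infty$. Let $\rho=H$ for attention fusion or finite $\lambda$. Then w.h.p.
$$\frac{c\,\rho}{N\log^3H}\le\mathrm{Exc}\le\mathrm{Gap}\le\frac{C\rho\log H}{N}.$$
Suppose instead that the graph is built from an independent log of $N$ histories. Then the same outer bounds hold for the expected difference between population loss and training loss, given the graph.

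**Corollary 1.** Under Assumptions 1 and 2, let $a<u<1$. The best choice of $\lambda$, fusion function and tie rule gives
$$\mathrm{Gap},\ \mathrm{Exc}=H^{\psi(u)-2+u+o(1)} .$$
As a function of $\log N/\log H$, this exponent has

- infinitely many maximal intervals of strict increase if $a=0$;
- exactly $\lceil1/a\rceil-1$ if $0<a<1/\sqrt2$;
- none if $a\ge1/\sqrt2$.

### 3.4 Discussion

When $1/(k+1)<u<1/k$, the largest count in a typical row is $k$, and many columns attain it. More data create more ties, so the rows can agree on fewer popular neighbors. This is the falling branch $\alpha_k$.

Meanwhile some pairs co-occur $k+1$ times by chance. Pruning must keep them, and they bring in new columns. This is the rising branch $\beta$. For $a>0$ and $u<a$, counts finally reflect popularity in every row, and the rank collapses.

Two features of Theorem 2 deserve comment. With attention, an item's own basis vector selects among its neighbors, so a constant fraction of items stay individually adjustable. With finite $\lambda$, the MLP can undo any shrinking of $R$, because the objective of [1] does not penalize its weights. The bound $\mathrm{Gap}\gtrsim r/(N\log H)$ for linear fusion is proved for all $\lambda$ without this rescaling.

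## 4 Method

The rises come from trusting small differences between counts. This suggests *capped pruning*: fix an integer $t\ge1$, replace $Z_{ij}$ by $\min\{Z_{ij},t\}$, and prune with the priority rule.

**Proposition 1.** Under Assumption 1, let $a<u<1$ and $tu\le1$. Capped pruning with linear fusion gives $r=H^{\alpha_t+o(1)}$, and Theorem 2 remains valid for it. The choice $t=1$ gives
$$r=H^{(u-a)/(1-a)+o(1)} .$$
This exponent is the smallest possible among matrices that have between $1$ and $K$ nonzero entries per row, all on co-occurring pairs.

With $t=1$ and $\lambda=\infty$, the error exponent strictly decreases with the sample size. Under Assumption 2 the discarded counts are not needed. They may be needed when histories cross domains and labels also depend on domains.

## 5 Examples

We report no experiments. The table evaluates Theorem 1 and Corollary 1, and all entries after the first column are exponents of $H$.

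| $a$ | $N$ | best rank | best error | error with cap $t=1$ |
|---|---|---|---|---|
| 0 | 4/3 | 2/3 | −2/3 | −2/3 |
| 0 | 3/2 | 1 | −1/2 | −1 |
| 0 | 8/5 | 4/5 | −4/5 | −6/5 |
| 0 | 5/3 | 1 | −2/3 | −4/3 |
| 0.6 | 83/70 | 15/28 | −13/20 | −13/20 |
| 0.6 | 7/5, from below | 5/6 | −17/30 | −7/5 |

For scale, the ratio $\log(\text{clicks})/\log(\text{items})$ is about 1.30, 1.25 and 1.65 on the three datasets of [1]. The theorems are asymptotic and do not locate peaks on those datasets.

## 6 Conclusion

The number of parameters that res-embedding leaves free is governed by chance coincidences in the co-occurrence counts. It oscillates by powers of the catalog size, and for $a<1/\sqrt2$ so does the best attainable error. Capping the counts at one removes the oscillation.

The error bounds concern near-minimizers of the objective, and do not describe early-stopped training. Theorem 1 leaves open the boundary $u=a$ and the case $a=0$, $u<0$.

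## Appendix A. Preparation

Throughout, $\varepsilon>0$ is small and fixed. Put $\pi_*=\max_j\pi_j\asymp H^{a-1}$ and
$$\mu_{ij}=N\pi_i\pi_j\asymp H^{2a-u}(\langle i\rangle\langle j\rangle)^{-a},\qquad
\mu_i=N\pi_i\pi_*\asymp H^{2a-u}\langle i\rangle^{-a}.$$
The *tail* is the set of items of domain 1 with index above $m/2$. We compare $Z$ with two simpler arrays.

**From above.** Let $X_{ij}$ count the histories containing both $i$ and $j$. It is binomial with mean at most $M^2\mu_{ij}$, so for fixed $t$,
$$\mathbb P(X_{ij}\ge t)\lesssim\mu_{ij}^t. \tag{1}$$
Always $Z_{ij}\le M^2X_{ij}$. Moreover $Z_{ij}\le X_{ij}$, unless $i$ or $j$ occurs twice in a history containing both.

Call row $i$ *clean* if no history containing $i$ contains any item twice. A union bound gives
$$\mathbb P(i\text{ is not clean})\lesssim N\pi_i\Big(\pi_i+\sum_j\pi_j^2\Big)\lesssim\mu_i. \tag{2}$$

**From below.** For each domain, *mark* the first two steps of a period in which that domain has positive probability. Take an independent $N'\sim\mathrm{Poisson}(N/2)$, extending the sequence of histories if necessary. For distinct $i,j$ in one domain, let $Y_{ij}$ count those of the first $N'$ histories whose marked steps show $(i,j)$ in this order.

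Within a domain, the $Y_{ij}$ are independent Poisson variables with means $\asymp\mu_{ij}$. Hence
$$\mathbb P(Y_{ij}\ge t)\asymp\min\{1,\mu_{ij}\}^t. \tag{3}$$
W.h.p. $N'\le N$, and then $Y_{ij}\le Z_{ij}$ for all these pairs.

A column is *used* if it contains a kept entry. Let $v$ be the number of used columns.

**Lemma 1.** $v/K\le r\le v$.

*Proof.* The upper bound is clear. The supports of $r$ rows that span the row space cover all used columns, and each has size at most $K$. ∎

**Lemma 2.** Let $a<u<1$, and let $t\ge1$ be an integer with $tu\le1$. W.h.p. the following hold.

- (a) If $tu<1$, every row has $K$ entries $\ge t$ in columns of index at most $H^{\alpha_t+\varepsilon}$.
- (b) Let $S$ be any set of columns such that each row having an entry $\ge t$ has one in $S$. Then $|S|\ge H^{\alpha_t-\varepsilon}$.

*Proof.* (a) Here $\alpha_t<1$. For every row, $\mu_{ij}\gtrsim H^{a-u}\langle j\rangle^{-a}$. Count the columns in the domain of $i$ with index at most $H^{\alpha_t+\varepsilon}$ and $Y_{ij}\ge t$. By (3), this is a sum of independent indicators with mean
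$$\gtrsim H^{t(a-u)}H^{(\alpha_t+\varepsilon)(1-ta)}=H^{\varepsilon(1-ta)} .$$
Apply Chernoff's bound and a union bound over rows.

(b) Let $Q_j$ count the tail rows $i\ne j$ with $X_{ij}\ge t$. By (1),
$$\mathbb EQ_j\lesssim H^{1+t(a-u)}\langle j\rangle^{-ta}. \tag{4}$$
Deleting one history lowers $Q_j$ by at most $M$. These decrements sum over all histories to at most $tQ_j$, because a row is lost only if $X_{ij}=t$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}Q_j\le Mt\,\mathbb EQ_j. \tag{5}$$
By Markov's inequality, w.h.p. $\sum_j(Q_j-\mathbb EQ_j)^2\le H^{2-tu+\varepsilon/2}$. Note that $\alpha_t\le tu$. By Cauchy–Schwarz, every $S$ with $|S|\le H^{\alpha_t-\varepsilon}$ then satisfies
$$\sum_{j\in S}Q_j\lesssim H^{1+t(a-u)}|S|^{1-ta}+\big(|S|H^{2-tu+\varepsilon/2}\big)^{1/2}=o(H).$$

On the other hand, each tail row independently has some $Y_{ij}\ge t$ with probability at least $1-\exp(-cH^{1-tu})\ge c'$. By (2), w.h.p. only $o(H)$ tail rows are not clean. So $\gtrsim H$ clean tail rows have an entry $\ge t$. For $S$ as in (b), each of them contributes to $\sum_{j\in S}Q_j$. ∎

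**Lemma 3.** Let $a>0$. There is a constant $n_0$ such that w.h.p. every row with $\mu_i\ge H^\varepsilon$ keeps only columns of index at most $n_0$, under every tie rule.

*Proof.* Consider the first $K$ items other than $i$ in its domain. By Chernoff's bound they all have $Y_{ij}\ge c\mu_i$, except with probability $O(e^{-c'\mu_i})$.

If $\langle j\rangle>n_0$, then $\mathbb EX_{ij}\lesssim n_0^{-a}\mu_i$. For large $n_0$, Chernoff's bound gives $Z_{ij}\le M^2X_{ij}<c\mu_i$, except with probability $e^{-c''\mu_i}$. Take a union bound over $i$ and $j$. ∎

## Appendix B. Rank of the Interest Graph

*Proof of Theorem 1.* By Lemma 1 it suffices to estimate $v$. If $a>0$ and $u<a$, every row has $\mu_i\gtrsim H^{a-u}$, and Lemma 3 gives $v=O(1)$.

Now let $a<u<1$. Put $\kappa=k+1\ge2$ and $s=\kappa a$, so that $ku\le1<\kappa u$.

When $s>1$, put $\ell=2-u/a$. Then $\beta=\ell/s$ and $\mu_{ij}\asymp\big(H^\ell/(\langle i\rangle\langle j\rangle)\big)^a$. Also $0<\ell<1$, because $a<u\le1/k<\kappa a/k\le2a$.

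In all cases
$$0<1-u\le2-\kappa u\le\beta. \tag{6}$$
For $s>1$, the last inequality follows from $\beta-(2-\kappa u)=(s-1)\big(2-\ell(1+1/s)\big)$.

**Step 1: upper bound for the priority rule.** If $ku=1$, then $\alpha_k=1$ and there is nothing to prove. Otherwise, by Lemma 2(a), every kept entry in a column of index above $H^{\alpha_k+\varepsilon}$ is at least $\kappa$. It remains to show that kept entries $\ge\kappa$ occupy at most $H^{\beta+o(1)}$ columns.

First consider those with $X_{ij}<\kappa$. Then $i$ or $j$ occurs twice in some history. Each such repeated item accounts for at most $K+1$ columns. The expected number of repeated items is
$$\lesssim\sum_j\min\{1,H^{2a-u}\langle j\rangle^{-2a}\}.$$
For $a\le1/2$ this is $\lesssim H^{1-u}\log H$, which suffices by (6). For $a>1/2$ we have $\kappa=2$ and $s>1$. The sum is then $\lesssim H^{\ell/2}\le H^{\ell/(2a)}=H^\beta$.

Next consider those with $X_{ij}\ge\kappa$. If $s\le1$, their expected number is
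$$\lesssim\sum_{i,j}\mu_{ij}^\kappa\lesssim H^{2-\kappa u}\log^2H .$$
If $s>1$, the rows of index at most $H^{\ell-\varepsilon}$ use $O(1)$ columns by Lemma 3. The expected number of columns with $X_{ij}\ge\kappa$ in some other row is
$$\lesssim\sum_j\min\Big\{1,\sum_{\langle i\rangle>H^{\ell-\varepsilon}}\mu_{ij}^\kappa\Big\}
\lesssim\sum_j\min\{1,H^{\ell+\varepsilon(s-1)}\langle j\rangle^{-s}\}\lesssim H^{\beta+\varepsilon}.$$
Markov's inequality completes the step.

**Step 2: the lower bound $\alpha_k$.** Every nonzero row keeps one of its largest entries. So the used columns satisfy the hypothesis of Lemma 2(b) with $t=k$.

**Step 3: the lower bound $\beta$.** Choose disjoint sets $I,J$ in domain 1 as follows.

- If $s\le1$, split the tail into two halves.
- If $s>1$, let $I$ have the indices in $[H^{\ell+\varepsilon},2H^{\ell+\varepsilon}]$, and $J$ those in $[H^\beta,2H^\beta]$.

Uniformly for $i\in I$ and $j\in J$,
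$$\mu_i=o(1),\qquad\sum_{j'}\mu_{ij'}^\kappa=o(1),\qquad\sum_{i'\in I}\mu_{i'j}^\kappa=o(1). \tag{7}$$
Indeed, for $s\le1$ these quantities are $O(H^{a-u})$, $O(H^{1-\kappa u}\log H)$ and $\asymp H^{1-\kappa u}$. For $s>1$ they are $O(H^{-a\varepsilon})$, $O(H^{-s\varepsilon})$ and $\asymp H^{-(s-1)\varepsilon}$. In both cases
$$\Lambda:=\sum_{i\in I,\,j\in J}\mu_{ij}^\kappa\gtrsim H^{\beta-\kappa\varepsilon}.$$

A *witness* for $(i,j)\in I\times J$ is a set of $\kappa$ training histories whose marked steps show $(i,j)$. By (3), (7) and independence of the $Y_{ij}$, w.h.p. at least $c\Lambda$ columns of $J$ contain a witnessed pair.

Call a witnessed pair *spoiled* if $Z_{ij'}\ge\kappa$ for some $j'\ne j$. Fix a pair and a set of $\kappa$ histories, and condition on this set being a witness. The other histories keep their law. Given the hidden domains, the unmarked steps of the witness remain independent draws. Consider three events.

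1. The unmarked steps of the witness, taken together, contain $i$ or two equal items. This has probability $O(\pi_*)$.
2. An item other than $i$ at one of those steps occurs with $i$ in a history outside the witness. This has probability $O(\mu_i)$.
3. The histories outside the witness alone contribute at least $\kappa$ to some entry of row $i$. By (1) and (2), this has probability $O(\mu_i+\sum_{j'}\mu_{ij'}^\kappa)$.

Suppose none occurs, and let $j'\notin\{i,j\}$. If $j'$ appears in the witness, then $Z_{ij'}\le1<\kappa$. If it does not, then $Z_{ij'}<\kappa$ because event 3 fails. So the pair is spoiled with conditional probability $o(1)$.

The expected total number of witnesses is at most $\Lambda$. The expected number of spoiled pairs is therefore $o(\Lambda)$. Hence w.h.p. at least $c\Lambda/2$ columns contain a witnessed pair that is not spoiled. Such a pair is the unique maximum of its row, so every tie rule keeps it. This proves parts 1 and 2.

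**Step 4: the random rule.** If $ku=1$, part 1 suffices. Otherwise put $w=H^{1-ku}$. Call a tail row *good* if

- it is clean and has no entry above $k$;
- it has at most $wH^\varepsilon$ entries equal to $k$;
- at least $cw$ of these lie in tail columns.

For a tail row, $\sum_j\mu_{ij}^k\lesssim w$ and $\sum_j\mu_{ij}^\kappa\lesssim H^{1-\kappa u}\log H+H^{\kappa(a-u)}=o(1)$. By (1)–(3) and the inequalities of Markov and Chernoff, it is good with probability $1-o(1)$.

For a tail column $j$, let $q_j$ count the good rows with $Z_{ij}=k$. Then $q_j\le Q_j$, with $t=k$ in Lemma 2. W.h.p. $\sum_jq_j\gtrsim Hw$, and by (4) and (5), $\sum_jq_j^2\le H^{1+\varepsilon}w^2$. By Cauchy–Schwarz, $\gtrsim H^{1-\varepsilon}$ columns have $q_j\ge c'w$.

Given $Z$, each of these columns is used with probability at least
$$1-\big(1-1/(wH^\varepsilon)\big)^{c'w}\gtrsim H^{-\varepsilon}.$$
Thus $\mathbb E[v\mid Z]\gtrsim H^{1-2\varepsilon}$. Rows choose independently and each affects $v$ by at most $K$, so $\operatorname{Var}(v\mid Z)\le K^2H$. Chebyshev's inequality proves part 3. ∎

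## Appendix C. Generalization Bounds

*Proof of Theorem 2.* By Chernoff's bound and (3), w.h.p. every item is the target of at least $cN/H$ samples, and every row keeps at least two entries. Fix such features and such a graph. Let $i_n$ be the target of sample $n$.

For a clipped logit function $g$, put
$$\delta_n=g(x_n)-g^*(x_n),\qquad\xi_n=y_n-\operatorname{sigmoid}(g^*(x_n)).$$
The loss is $\log(1+e^g)-yg$, whose second derivative in $g$ lies in $[0.19,0.25]$ on $[-1,1]$. So on sample $n$, the loss of $g$ minus that of $g^*$ equals $h_n(\delta_n)-\xi_n\delta_n$. Here $h_n$ does not depend on the labels, and $\delta^2/11\le h_n(\delta)\le\delta^2/8$. Define
$$A(g)=\frac1N\sum_n\xi_n\delta_n,\qquad B(g)=\frac1N\sum_nh_n(\delta_n).$$
For the trained model $\hat g$, we have $\mathrm{Gap}=\mathbb EA(\hat g)$ and $\mathrm{Exc}=\mathbb EB(\hat g)$.

**Step 1: an offset inequality.** All admissible tables lie in a linear space of dimension $d\rho$. So the model is described by $P=O(\rho)$ parameters, and it has at most $H^{M+1}$ possible inputs.

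For each input and each activation pattern, list all pre-activations. List also the output minus each point of an $N^{-2}$-grid of $[-1,1]$. This gives $H^{O(1)}$ polynomials of bounded degree in the parameters. Their signs determine every clipped logit to within $N^{-2}$.

Warren's bound, in the form given in [15], states that $L\ge P$ polynomials of degree at most $b$ in $P$ real variables have at most $(8ebL/P)^P$ sign vectors in $\{-,0,+\}^L$. The class therefore has an $N^{-2}$-cover $\mathcal C$ in the supremum norm with $\log|\mathcal C|\lesssim\rho\log H$.

For fixed $g$ and $\theta>0$, Hoeffding's lemma gives $\mathbb E\exp\big(\theta N(A-2\theta B)\big)\le1$. By Jensen's inequality, $\mathbb E\max_{\mathcal C}(A-2\theta B)\le\log|\mathcal C|/(\theta N)$. Hence
$$\mathrm{Gap}\le2\theta\,\mathrm{Exc}+\frac{C\rho\log H}{\theta N}+\frac{C(1+\theta)}{N^2}. \tag{8}$$

**Step 2: the model fits noise.** We show that
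$$\mathrm{Gap}-\mathrm{Exc}\ge\frac{c\rho}{N\log H}. \tag{9}$$
By Definition 2, $(A-B)(\hat g)\ge(A-B)(g)-N^{-2}$ whenever $g$ is a limit of models whose penalties tend to zero. It suffices to construct such a $g$, which may depend on the labels.

Let $\varphi(i)$ be the first embedding coordinate of item $i$. The MLP can output $g^*+\tau\varphi(\text{target})$ for any scalar $\tau$. Under (A), one neuron per layer with a large bias carries $\varphi$.

Under (B), no edge joins different domains, and we also encode the domain $z$ in the fourth basis coordinate. For attention use the value $z$, which shifts all scores of a row equally. For linear fusion use $b^z$ with $b$ large, so that the fused values of different domains lie in disjoint intervals. One hidden layer then recovers the history and target domains $z,z'$. A second interpolates $g^*$ as a function of $z+N_zz'$. This takes $O(N_z^2)$ neurons.

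*Linear fusion.* Take $R=0$. Since every item is a target, the vectors $(\varphi(i_n))_n$ form an $r$-dimensional subspace of $\mathbb R^N$. Let $\Pi$ be the orthogonal projection onto it. Choose $\delta=\Pi\xi/\log H$ if $\|\Pi\xi\|_\infty\le\frac12\log H$, and $\delta=0$ otherwise. Clipping is then inactive.

By Hoeffding's inequality, the second case has probability at most $2Ne^{-(\log H)^2/2}=o(1/N)$. In the first case, $A-B\ge\|\Pi\xi\|^2/(2N\log H)$. Moreover $\|\Pi\xi\|^2\le N$ and
$$\mathbb E\|\Pi\xi\|^2=\sum_n\Pi_{nn}\operatorname{Var}\xi_n\ge r/5 .$$
This gives (9) with $r$ in place of $\rho$, for every $\lambda$.

*Finite $\lambda$.* Given any table $E$, take $C_b=0$ and $R=\eta E$, and divide the first weight matrix by $\eta$. The function is the one computed from $E$, and the penalty tends to zero with $\eta$. The preceding argument applies with $W$ replaced by the identity.

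*Attention.* Take $R=0$. The graph has at most $KH$ edges. By Turán's theorem there is a set $I$ of at least $H/(2K+1)$ items with no edge between them in either direction.

Give each $j\notin I$ a sign $\omega_j$, so that at least half the rows of $I$ keep columns of both signs. Random signs achieve this on average. Call these rows $I'$. For $i\in I'$, let $\sigma_i\in\{\pm1\}$ be the sign of $\sum_{n:i_n=i}\xi_n$. On $I\setminus I'$, let $\sigma_i=1$.

Set the first three basis coordinates to
$$(\omega_j,\omega_j,b)\ \text{ for }j\notin I,\qquad(0,b\sigma_i,0)\ \text{ for }i\in I,$$
set unused coordinates to zero, and let $b\to\infty$.

A row $i\in I'$ has scores $b\sigma_i\omega_j$, so $\varphi(i)\to\sigma_i$. A row of $I\setminus I'$ returns the common sign of its neighbors. A row outside $I$ has scores $b^2\pm2$ on columns outside $I$, and $\pm b$ on columns in $I$, whose first coordinate is zero. So for every $i\notin I'$, $\varphi(i)$ has a limit in $[-1,1]$ that does not depend on the labels.

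Take $\delta_n=\tau\varphi(i_n)$ with $0<\tau\le1/2$. Comparing second and fourth moments gives $\mathbb E\big|\sum_{n:i_n=i}\xi_n\big|\gtrsim\sqrt{N/H}$. Targets outside $I'$ contribute zero to $\mathbb EA$. Thus
$$\mathbb E(A-B)\ge c\tau\sqrt{H/N}-\tau^2/8 .$$
A small multiple of $\sqrt{H/N}$ for $\tau$ makes this $\gtrsim H/N$. This proves (9).

**Step 3: conclusion.** By (9), $\mathrm{Exc}\le\mathrm{Gap}$. Then (8) with $\theta=1/4$ gives the upper bound. Next take $\theta=C'\log^2H$ with $C'$ large. The last two terms of (8) are then at most half the right side of (9), so $\mathrm{Exc}\gtrsim\rho/(N\log^3H)$.

**Step 4: population loss.** Let the graph be independent of the training sample, and take expectations over that whole sample. Let $\bar B(g)$ be the population mean of the summand of $B(g)$. The expected population gap is $\mathbb E(\bar B+A-B)(\hat g)$.

Comparison with $g^*$ shows that $(A-B)(\hat g)\ge-N^{-2}$ for every sample. Since $\bar B\ge0$, the lower bound follows from (9). The same comparison and (8) give $\mathbb EA(\hat g),\ \mathbb EB(\hat g)\lesssim\rho\log H/N$.

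The summands $h$ lie in $[0,1/2]$, where $e^{-2h}\le1-h$. Hence $\mathbb E\exp\big(N(\bar B-2B)\big)\le1$ for each fixed $g$. The cover $\mathcal C$ depends only on the graph, so $\mathbb E(\bar B-2B)(\hat g)\lesssim\rho\log H/N$. Adding these estimates gives the upper bound. ∎

*Proof of Corollary 1.* The exponent follows from Theorems 1 and 2, since $r\le H$.

For each $k\ge1$ with $ka<1$, let $u$ decrease from $1/k$ to $\max\{a,1/(k+1)\}$. Along this interval $\alpha_k$ decreases and $\beta$ increases. At the start, $\alpha_k=1>\beta$. At the end, either $\beta\to1$ while $\alpha_k$ stays bounded away from $1$, or $\alpha_k\to0$ while $\beta$ stays positive. So $\beta$ dominates on exactly one nonempty final subinterval.

On that subinterval the error exponent has slope $k$ in $2-u$ if $(k+1)a\le1$. Otherwise its slope is $1/((k+1)a^2)-1$. For $k\ge2$ the slope is positive, since $(k+1)a^2<(k+1)/k^2<1$. For $k=1$ it is positive exactly when $a<1/\sqrt2$. Finally, the number of admissible $k$ is $\lceil1/a\rceil-1$ for $a>0$, and is infinite for $a=0$. ∎

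## Appendix D. Proof of Proposition 1

If $tu<1$, Lemma 2(a) gives every row $K$ entries of capped value $t$ in columns of index at most $H^{\alpha_t+\varepsilon}$. The priority rule then uses no column of larger index. If $tu=1$, then $\alpha_t=1$ and the upper bound is trivial.

Every row that has a count $\ge t$ keeps one, so Lemmas 2(b) and 1 give the matching lower bound. For $t=1$, this argument applies to every matrix described in the proposition.

The proof of Theorem 2 uses only that each row keeps between $2$ and $K$ co-occurring items, with positive weights, chosen without the labels. It therefore applies unchanged. ∎
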